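# A Block-Size Threshold for Strong Duality in Gaussian Quadratic Problems with Separable Sphere Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic problem on one sphere always has zero duality gap, while a problem on many spheres may not. We ask how large the spheres must be for strong duality to hold on typical data.

We divide $n=Nd$ variables into $N$ blocks of size $d$ and confine every block to a sphere, or every block to a ball. The quadratic term is drawn from the Gaussian orthogonal ensemble (GOE). The linear term is an independent Gaussian vector of fixed relative strength $\Delta>0$. We prove that, as $n\to\infty$ and uniformly in $d$, strong duality holds with probability $e^{-\mu}+o(1)$, where

$$\mu=\frac{N}{\sqrt{\pi d}}\left(\frac{\sqrt e}{d\Delta^2}\right)^{d}\exp\left(\frac34+\frac{2}{\Delta^2}+\frac1{\Delta^4}\right).$$

The probability therefore passes from zero to one at block size $(1+o(1))\log N/\log\log N$, with at most one value of $d$ in between. For each fixed $d$ it is exponentially small in $N$.

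## 1 Introduction

Quadratic problems (QPs) with separable constraints range from the trust-region problem, which has one large block of variables, to the partitioning problem, which has many blocks of size one. The first has the $\mathcal S$-property of [2], that is, zero duality gap. The second is NP-hard. Zazo [1, Chapter 2] studies the whole class and proves the $\mathcal S$-property when a change of signs turns the data into a Z-matrix. That condition ignores the size of the blocks, and Gaussian data satisfy it in the given coordinates with probability $2^{-n(n-1)/2}$. We ask where, between the two extremes, the $\mathcal S$-property stops being typical.

Many exactness results are deterministic. They rely on sign patterns [3] or on a separable structure shared by the objective and the constraints [4]. Reference [5] describes the set of objectives with an exact relaxation as a union of spectrahedral shadows. Our starting point is to integrate the Gaussian measure over that description.

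For random data, Burer and Ye [6] prove exactness in ensembles where the constraints are random too. Wang and Kılınç-Karzan [7] do so for GOE data with a fixed number of constraints. Exactness on a product of many circles is known in the presence of a strong planted signal [8, 9]. All of these are sufficient conditions.

The same objective is studied in spin glass theory. Kac–Rice formulas have been used to count its critical points on one sphere [10], and those of related models on a fixed number of spheres [11]. For many spheres of fixed dimension, the cavity method predicts that the Lagrange multipliers are shifted norms of Gaussian vectors [12, 13]. This prediction suggests our change of variables. Those works concern the landscape and do not treat the duality gap.

Our contribution is the limiting probability of strong duality for every block size, under the Gaussian model with fixed $\Delta>0$ described below. To our knowledge, neither the threshold nor the limit law was known. In particular, $n$ variables typically support $(1-o(1))\,n\log\log n/\log n$ separable constraints with zero gap, and this number is asymptotically optimal.

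Section 2 introduces the problem and its dual. Section 3 analyzes the $\mathcal S$-property and ends with the main result, Theorem 1. Section 4 gives our conclusions. The longer proofs are collected in Appendix A.

## 2 Problem formulation

Let $\mathbf x=(x_i)_{i=1}^N$ with $x_i\in\mathbb R^d$, and let $n=Nd$. We consider

$$\min_{\mathbf x}\ -\mathbf x^TW\mathbf x-2b^T\mathbf x\qquad\text{s.t.}\quad \|x_i\|^2=d\quad\forall i. \tag{QPE}$$

We write QPI for the same problem with constraints $\|x_i\|^2\le d$.

**Assumption 1.** *The entries of the symmetric matrix $W$ on and above the diagonal are independent centered Gaussians, with variance $2/n$ on the diagonal and $1/n$ off it. The vector $b\sim\mathcal N(0,\Delta^2I_n)$ is independent of $W$. The number $\Delta>0$ is fixed.*

With this scaling, both terms of the objective range over values of order $n$. We set
$$\kappa=\sqrt{1+\Delta^2},\qquad\theta=1-1/d.$$
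Brackets denote averages over blocks, as in $\langle\lambda^2\rangle=\frac1N\sum_i\lambda_i^2$. The positive constants $c,C$ depend only on $\Delta$ unless stated otherwise.

We denote by $R$ the norm of a standard Gaussian vector in $\mathbb R^d$, divided by $\sqrt d$. Its density is

$$h(r)=c_d\,r^{d-1}e^{-dr^2/2}\quad(r>0),\qquad c_d=\frac{2(d/2)^{d/2}}{\Gamma(d/2)}=\sqrt{d/\pi}\;e^{d/2}\,(1+O(1/d)).$$

### 2.1 Dual formulation

For $\lambda\in\mathbb R^N$, let $\Lambda=\operatorname{diag}[\lambda_1I_d,\dots,\lambda_NI_d]$ and $L=\Lambda-W$. The Lagrangian is $\mathbf x^TL\mathbf x-2b^T\mathbf x-n\langle\lambda\rangle$.

The semidefinite relaxation is strictly feasible, so the dual optimum is attained. Hence QPE has zero gap if and only if there are a feasible $\mathbf x$ and a $\lambda$ with

$$L\mathbf x=b,\qquad L\succeq0. \tag{1}$$

This is the $\mathcal S$-property [1, Theorem 1 and Proposition 1]. We call such a pair a *certificate*. A certificate for QPI must also satisfy $\lambda\ge0$ and complementarity.

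## 3 Analysis of the $\mathcal S$-property in random QPs

We first write the probability of (1) as an integral over the multipliers. We then bound the two ingredients of the integrand, a determinant and a positivity condition. Finally, we evaluate the integral, separately for growing and for fixed $d$.

### 3.1 An integral formula

Let $\mathbf x^0$ be the feasible point whose blocks all equal $\sqrt d\,e_1$, and let $\hat x=\mathbf x^0/\sqrt n$. A subscript $\perp$ denotes compression to $\hat x^\perp$. Let $H$ be the principal submatrix of $L$ on the $n-N$ coordinates where $\mathbf x^0$ vanishes, with $\det H=1$ if $d=1$. We write $\mathbb P_\lambda$ and $\mathbb E_\lambda$ for conditioning on $W\mathbf x^0+b=\Lambda\mathbf x^0$.

**Lemma 1.** *The probability that QPE has a certificate with $\lambda$ in a Borel set $B$ is*

$$\mathcal P(B)=\int_Bp(\lambda)\,\mathbb E_\lambda\big[\det H\cdot 1\{L\succ0\}\big]\,d\lambda, \tag{2}$$

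*where*

$$p(\lambda)=\frac{c_d^N\kappa^{-n}}{\sqrt{1+\kappa^{-2}}}\exp\left[-\frac n{2\kappa^2}\left(\langle\lambda^2\rangle-\frac{\langle\lambda\rangle^2}{1+\kappa^2}\right)\right].$$

*Under $\mathbb P_\lambda$, the matrix $W_\perp$ keeps its unconditioned law. Moreover, $L$ is congruent to a matrix distributed as $A-W'-\gamma\hat x\hat x^T$. Here $W'$ has the unconditioned law of $W$, the variable $\gamma\sim\mathcal N\big(0,\frac2{n(\kappa^4-1)}\big)$ is independent of $W'$, and, in the decomposition $\mathbb R\hat x\oplus\hat x^\perp$,*

$$A=\begin{pmatrix}\kappa^2u&\beta^T\\ \beta&\Lambda_\perp\end{pmatrix},\qquad u=\frac{\langle\lambda\rangle}{1+\kappa^2},\qquad\beta=\frac\Delta\kappa\,(\Lambda-\langle\lambda\rangle I)\hat x. \tag{3}$$

*Proof.* See Appendix A.1. □

### 3.2 Determinants and spectral edges

Let $W_M$ be an $M\times M$ principal submatrix of $W$. The first identity below is the classical expression of an expected determinant as a matching polynomial [14]. Second moments of this kind are classical for scalar $D$ [15].

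**Lemma 2.** *Let $D=\operatorname{diag}[a_1,\dots,a_M]$ and $v\in\mathbb R$. Let $\zeta$ be standard Gaussian, and let $\Gamma$ have the Gamma law with shape 3 and scale 1. Then*

$$\mathbb E\det(D-W_M)=e^{nv^2/2}\,\mathbb E\Big[e^{-\mathrm i\sqrt n\,v\zeta}\prod_j\big(a_j-v+\mathrm i\zeta/\sqrt n\big)\Big], \tag{4}$$

$$\mathbb E\det(D-W_M)^2\le e^{nv^2}\,\mathbb E\prod_j\big((a_j-v)^2+\Gamma/n\big). \tag{5}$$

*Proof.* See Appendix A.2. □

For $\varepsilon>0$ and $r\in\mathbb R$, put $y=\max(|r|,\varepsilon)$ and

$$g_\varepsilon(r)=c_d\,y^{d-1}\exp\left[\frac{d-1}2\Big(\frac{r^2}{y^2}-1\Big)-\frac{dr^2}2\right].$$

This function equals $h(|r|)$ for $|r|\ge\varepsilon$, and it decreases to $h(|r|)$ as $\varepsilon\downarrow0$ for every $r\ne0$. If $\varepsilon^2\le\theta$, it is at most $h(\varepsilon)$ on $[-\varepsilon,\varepsilon]$.

**Lemma 3.** *Let $v\in\mathbb R$ and $\rho_i=(\lambda_i-v)/\kappa$. Suppose that $q=\theta\kappa^{-2}\langle\max(|\rho|,\varepsilon)^{-2}\rangle<1$. Then*

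$$p(\lambda)\big(\mathbb E_\lambda\det H^2\big)^{1/2}\le\frac{\kappa^{-N}}{(1-q)^{3/2}}\exp\left[\frac{n(\kappa v-\langle\rho\rangle)^2}{2(1+\kappa^2)}\right]\prod_ig_\varepsilon(\rho_i). \tag{6}$$

*Proof.* Apply (5) to $H$, in which each $\lambda_i$ occurs $d-1$ times. With $y_i=\max(|\rho_i|,\varepsilon)$, the inequality $z\le e^{z-1}$ gives
$$\kappa^2\rho_i^2+\frac\Gamma n\le\kappa^2y_i^2\exp\Big(\frac{\rho_i^2}{y_i^2}-1+\frac\Gamma{n\kappa^2y_i^2}\Big).$$
The terms in $\Gamma$ multiply to $e^{q\Gamma}$, whose mean is $(1-q)^{-3}$. It remains to use the identity

$$v^2-\frac1{\kappa^2}\left(\langle\lambda^2\rangle-\frac{\langle\lambda\rangle^2}{1+\kappa^2}\right)=-\langle\rho^2\rangle+\frac{(\kappa v-\langle\rho\rangle)^2}{1+\kappa^2}. \tag{7}$$
□

For a deterministic symmetric matrix $D$ of size $M\le n$, define
$$\operatorname{edge}(D)=\sup_{s<\lambda_{\min}(D)}\Big(s-\frac1n\operatorname{tr}[(D-sI)^{-1}]\Big).$$

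**Lemma 4.** *Let $0<\varepsilon\le1$.*

*(a) The event $\lambda_{\min}(D-W_M)\le\operatorname{edge}(D)-\varepsilon$ has probability at most $e^{-n\varepsilon^2/4}$.*

*(b) If $\operatorname{edge}(D)<-2\varepsilon$, the event $D-W_M\succeq0$ has probability at most $2ne^{-n\varepsilon^4/36}$.*

*Proof.* See Appendix A.3. □

### 3.3 Growing block size

Here $d\to\infty$, and $N\ge1$ is arbitrary. We take $v=u$ from (3), so that

$$\lambda_i=u+\kappa\rho_i,\qquad u=\langle\rho\rangle/\kappa,\qquad d\lambda=\kappa^N(1+\kappa^{-2})\,d\rho. \tag{8}$$

We regard $\mathcal P$ as a measure in $\rho$. The exponential factor in (6) now equals one. Also, $\kappa\operatorname{edge}(\Lambda)$ is the supremum over $\tau<\min_i\rho_i$ of

$$\psi(\tau)=\kappa^2\tau+\langle\rho\rangle-\Big\langle\frac1{\rho-\tau}\Big\rangle. \tag{9}$$

The idea is that the $\rho_i$ behave like independent copies of $R$. Since $\mathbb ER^{-1}-\mathbb ER\approx1/d$, the function $\psi$ is negative at zero and first vanishes near $1/(d\Delta^2)$. A single $\rho_i$ below that level destroys the certificate. To make this precise, we define

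$$c_1=\frac34+\frac2{\Delta^2}+\frac1{\Delta^4},\qquad t=\frac{1+c_1/d}{d\Delta^2},\qquad\eta=\min(d,\log n)^{-5/2},$$

$$\mu=\frac{Ne^{c_1}}{\sqrt{\pi d}}\Big(\frac{\sqrt e}{d\Delta^2}\Big)^d. \tag{10}$$

Let $\mathcal T$ be the set of $\rho\in\mathbb R^N$ such that
$$|\langle\rho\rangle-\mathbb ER|\le\eta^2,\qquad\big|\langle\max(\rho,\eta)^{-j}\rangle-\mathbb ER^{-j}\big|\le\eta^2\quad(1\le j\le6).$$
Let $\mathcal G=\mathcal T\cap\{\min_i\rho_i\ge t+2\eta\}$.

**Proposition 1.** *If $d\to\infty$, then $\mathcal P(\mathcal G)=e^{-\mu}+o(1)$.*

**Proposition 2.** *If $d\to\infty$ and $d\le\log n$, then $\mathcal P(\mathcal G^c)\to0$.*

*Proofs.* See Appendices A.4 and A.5. □

### 3.4 Fixed block size

For fixed $d$, a large deviation estimate replaces the fine analysis.

**Proposition 3.** *For each fixed $d\ge1$ there is $c=c(d,\Delta)>0$ such that $\mathcal P(\mathbb R^N)\le e^{-cN}$ for all large $N$.*

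*Proof.* See Appendix A.6. □

### 3.5 Probability of strong duality

The next lemma transfers our results to inequality constraints.

**Lemma 5.** *For large $n$, with probability at least $1-e^{-cn}$, QPI has the $\mathcal S$-property if and only if QPE has it.*

*Proof.* See Appendix A.7. □

We can now assemble the main result.

**Theorem 1.** *Under Assumption 1, for both QPE and QPI,*
$$\mathbb P(\text{the }\mathcal S\text{-property holds})=e^{-\mu}+o(1)\qquad\text{as }n=Nd\to\infty,$$
*uniformly in $N$ and $d$, where $\mu$ is given by (10). For fixed $d$, this probability is exponentially small in $N$.*

*Proof.* By Lemma 5 it suffices to treat QPE. Passing to subsequences leaves three cases.

1. If $d$ is fixed, then $\mu\to\infty$ and Proposition 3 applies.
2. If $d\to\infty$ and $d\le\log n$, we add Propositions 1 and 2.
3. If $d>\log n$, then $\mu\to0$ and Proposition 1 shows that the probability tends to one. □

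**Corollary 1.** *Under Assumption 1, there are integers $d^*(N)\sim\log N/\log\log N$ with the following property. As $N\to\infty$, the probability of strong duality tends to zero uniformly over $d<d^*$, and to one uniformly over $d>d^*$.*

*Proof.* We have $\log\mu=\log N-d\log d+O(d)$. Increasing $d$ by one changes $\log\mu$ by $-\log d+O(1)$. Take $d^*$ to minimize $|\log\mu|$. □

## 4 Conclusions

For Gaussian data with a linear term of fixed strength, strong duality on $N$ spheres or balls is typical for blocks larger than $d^*\sim\log N/\log\log N$ and atypical for smaller ones. The threshold is the point at which the smallest of the $N$ multipliers becomes too small. No sign structure is needed above it.

Our analysis assumes equal blocks, spherical constraints and fixed $\Delta$. It does not cover indefinite constraint matrices, non-Gaussian data, or a linear term that vanishes with $n$.

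## Appendix A Proofs

### A.1 Proof of Lemma 1

Fix $W$ and consider the map $(\mathbf x,\lambda)\mapsto L\mathbf x$ from the feasible set times $\mathbb R^N$ to $\mathbb R^n$. Both spaces have dimension $n$. Pairs with singular $L$ form a null set, so their image is null.

The map is injective on $\{L\succ0\}$. Indeed, $\mathbf x$ is then the unique minimizer for the data $b=L\mathbf x$, and $\mathbf x$ determines $\lambda$.

The differential sends a tangent vector $z$ and an increment $\delta\lambda$ to $Lz+(\delta\lambda_i\,x_i)_i$. At $\mathbf x^0$, its Jacobian is therefore $d^{N/2}|\det H|$.

We integrate the density of $b$ through this map and average over $W$. The result does not depend on $\mathbf x$, by invariance under rotations of the blocks. Hence $\mathcal P(B)$ is the integral over $B$ of
$$\big(|S^{d-1}|\,d^{d/2}\big)^N\,\varphi(\Lambda\mathbf x^0)\;\mathbb E_\lambda[\det H\cdot1\{L\succ0\}],$$
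where $\varphi$ is the density of $W\mathbf x^0+b\sim\mathcal N(0,\kappa^2I+\hat x\hat x^T)$. Since $|S^{d-1}|(d/2\pi)^{d/2}=c_d$, this gives (2).

The matrix $W_\perp$ is independent of $(W\mathbf x^0,b)$. Under $\mathbb P_\lambda$ we have $L\hat x=b/\sqrt n$, and Gaussian conditioning gives two independent components:

- The component along $\hat x$ has mean $\Delta^2u$ and variance $2\Delta^2/(n(1+\kappa^2))$.
- The component in $\hat x^\perp$ has mean $(\Delta/\kappa)\beta$ and covariance $\Delta^2I/(n\kappa^2)$.

Multiply the first row and column of $L$ by $\kappa/\Delta$. The mean becomes $A$. The off-diagonal entries have variance $1/n$, and the corner entry has variance $\frac2n+\frac2{n(\kappa^4-1)}$. □

### A.2 Proof of Lemma 2

Expand the determinant over permutations. Split the factor $a_j-W_{jj}$ of each fixed point, and the factor $-W_{jk}^2$ of each transposition, into its mean and its centered part. This gives
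$$\det(D-W_M)=\sum_Sm_{S^c}\,X_S.$$
Here $X_S$ is the signed sum, over permutations of $S$, of the products of centered factors. The coefficient $m_T$ is the sum over matchings of $T$, with weight $-1/n$ for each edge and $a_j$ for each unmatched vertex.

By the formula for Gaussian moments, $m_T=\mathbb E\prod_{j\in T}(a_j+\mathrm i\zeta/\sqrt n)$. Shifting the contour by $\mathrm i\sqrt n\,v$ turns this into the right side of (4), with the product restricted to $T$. Since $\mathbb EX_S=0$ for $S\ne\emptyset$, we obtain (4).

Two products of centered factors are orthogonal unless they have the same support and the same undirected cycles. A fixed point has second moment $2/n$, and a transposition has $2/n^2$. A cycle of length $\ell\ge3$ has second moment $n^{-\ell}$ and two orientations. The $X_S$ are therefore orthogonal, and for $|S|=k$,
$$\mathbb EX_S^2=n^{-k}\sum_{\sigma\in\mathfrak S_k}2^{\#\text{cycles}(\sigma)}=\frac{(k+1)!}{n^k}=\mathbb E(\Gamma_2/n)^k,$$
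where $\Gamma_2$ has the Gamma law with shape 2.

Let $\zeta'$ be a copy of $\zeta$, with $\zeta,\zeta',\Gamma_2$ independent. Taking absolute values in the shifted formula and using the arithmetic-geometric mean inequality gives
$$m_T^2\le e^{nv^2}\,\mathbb E\prod_{j\in T}\Big((a_j-v)^2+\frac{\zeta^2+\zeta'^2}{2n}\Big).$$
Summing over $S$ yields (5), with $\Gamma=\Gamma_2+(\zeta^2+\zeta'^2)/2$. □

### A.3 Proof of Lemma 4

(a) For unit vectors $z,z'$ we have $\mathbb E(z^TW_Mz-z'^TW_Mz')^2\le\frac4n\|z-z'\|^2$. Let $\xi$ be a standard Gaussian vector. For $s<\lambda_{\min}(D)$, the Sudakov–Fernique inequality gives
$$\mathbb E\lambda_{\max}(W_M-D)\le\mathbb E\max_{\|z\|=1}\Big(\frac{2\xi^Tz}{\sqrt n}-z^T(D-sI)z\Big)-s\le\frac1n\operatorname{tr}[(D-sI)^{-1}]-s.$$
The eigenvalue is $\sqrt{2/n}$-Lipschitz in the underlying standard Gaussians. Gaussian concentration proves (a).

(b) By rotation invariance, take $D=\operatorname{diag}[a_1,\dots,a_M]$. We may assume $n\varepsilon^2\ge3$, since otherwise the bound exceeds one.

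Let $B=D-W_M$, and let $B_k$ be $B$ without row and column $k$. Let $w_k$ be column $k$ of $W_M$ without its diagonal entry. Put $G_k=((B_k)_++\varepsilon I)^{-1}$, where $(\cdot)_+$ is the positive part.

The matrix $G_k$ is independent of $w_k$ and has norm at most $1/\varepsilon$. By the lower tail bound for Gaussian quadratic forms [16, Lemma 1] and the scalar Gaussian tail bound, the inequalities
$$w_k^TG_kw_k\ge\tfrac1n\operatorname{tr}[G_k]-\varepsilon/3,\qquad W_{kk}\ge-\varepsilon/3$$
hold for all $k$, except with probability $2ne^{-n\varepsilon^4/36}$.

Suppose that they hold and that $B\succeq0$. Put $G=(B+\varepsilon I)^{-1}$ and $\sigma=\operatorname{tr}[G]/n$. Interlacing gives $\operatorname{tr}[G_k]\ge\operatorname{tr}[G]-1/\varepsilon$. By the Schur complement formula,
$$0<1/G_{kk}=a_k+\varepsilon-W_{kk}-w_k^TG_kw_k\le a_k-(\sigma-2\varepsilon).$$
Thus $s=\sigma-2\varepsilon$ is smaller than every $a_k$, and $\sigma\ge\frac1n\sum_k(a_k-s)^{-1}$. Hence $\operatorname{edge}(D)\ge-2\varepsilon$, a contradiction. □

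### A.4 Proof of Proposition 1

Let $\mathbf P$ be the law under which the $\rho_i$ are independent copies of $R$, and let $F(\tau)=\mathbb P(R<\tau)$.

*Step 1: scalar estimates.* We have
$$\mathbb ER=1-\tfrac1{4d}+O(d^{-2}),\qquad\mathbb ER^{-1}=\mathbb ER/\theta,\qquad\mathbb ER^{-2}=\tfrac d{d-2},$$
and $\mathbb ER^k=1+O(1/d)$ for each fixed integer $k$. Define
$$\Psi(\tau)=\kappa^2\tau+\mathbb ER-\mathbb ER^{-1}-\tau\,\mathbb ER^{-2}-\tau^2\,\mathbb ER^{-3}.$$
For $\tau=O(1/d)$,
$$\Psi(\tau)=\Big(\Delta^2-\frac2d\Big)\tau-\tau^2-\frac1d-\frac3{4d^2}+O(d^{-3}).$$
The choice of $c_1$ makes $\Psi(t)=O(d^{-3})=o(\eta)$. Since $\Psi'(\tau)=\Delta^2+o(1)$ for $\tau=o(1)$,

$$\Psi(t\pm\eta)=\pm(\Delta^2+o(1))\,\eta. \tag{11}$$

Next, $F(\tau)=c_d\tau^dd^{-1}(1+O(d\tau^2))$. If $d\le\log n$, then $\eta=d^{-5/2}$, and so

$$NF(\tau)=(1+o(1))\,\mu\qquad\text{for }t-\eta\le\tau\le t+2\eta. \tag{12}$$

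If $d>\log n$, both $NF(t+2\eta)$ and $\mu$ tend to zero. In either case,

$$\mathbf P\big(\min_i\rho_i\ge t+2\eta\big)=e^{-\mu}+o(1). \tag{13}$$

For $j\le6$, replacing $R$ by $\max(R,\eta)$ changes $\mathbb ER^{-j}$ by at most $c_d\eta^{d-j}=o(\eta^2)$. The averages defining $\mathcal T$ have variance $O(1/n)$ under $\mathbf P$. By Chebyshev's inequality, $\mathbf P(\mathcal T)\to1$.

*Step 2: $\mathbb P_\lambda(L\succ0)\to1$ uniformly on $\mathcal G$.* Take $\tau=t+\eta$ and $s=u+\kappa\tau$. On $\mathcal G$ we have $\rho_i-\tau\ge\eta$, so
$$\frac1{\rho_i-\tau}\le\sum_{j=0}^5\frac{\tau^j}{\rho_i^{j+1}}+\frac{\tau^6}{\eta\,\rho_i^6}.$$
Both $\tau^3$ and $\tau^6/\eta$ are $o(\eta)$. The definition of $\mathcal T$ and (11) then give $\psi(\tau)\ge\Delta^2\eta/2$. They also give $\langle(\rho-\tau)^{-1}\rangle\le1+o(1)$.

Write $m=\langle\rho\rangle=1+o(1)$. Then
$$\beta^T(\Lambda_\perp-sI)^{-1}\beta\le\beta^T(\Lambda-sI)^{-1}\beta=\frac{\Delta^2}\kappa(m-\tau)\Big((m-\tau)\Big\langle\frac1{\rho-\tau}\Big\rangle-1\Big)=o(1).$$
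Since $\kappa^2u-s\to\Delta^2/\kappa$, the Schur complement of $\Lambda_\perp-sI$ in $A-sI$ is at least $c$. Thus $A\succ sI$.

We also have $\Lambda_\perp-sI\succeq\kappa\eta I$, so $\|(\Lambda_\perp-sI)^{-1}\beta\|^2=O(1/\eta)$. Block inversion and interlacing give
$$\operatorname{tr}[(A-sI)^{-1}]\le\operatorname{tr}[(\Lambda-sI)^{-1}]+C/\eta.$$
Therefore $\operatorname{edge}(A)\ge\psi(\tau)/\kappa-C/(n\eta)\ge c\eta$. Since $n\eta^2\to\infty$, Lemmas 1 and 4(a) prove the claim.

*Step 3: the density on $\mathcal G$.* Here $q=\theta\kappa^{-2}\langle\rho^{-2}\rangle=\kappa^{-2}+o(1)$. Apply Lemma 3 with $\varepsilon=\eta$, the Cauchy–Schwarz inequality and Step 2. They show that removing the indicator from (2) changes $\mathcal P(\mathcal G)$ by $o(1)$.

By (4), (7) and (8), the remaining density with respect to $\mathbf P$ is
$$\sqrt{1+\kappa^{-2}}\;\mathbb E\Big[e^{-\mathrm i\sqrt n\,u\zeta}\prod_i\Big(1+\frac{\mathrm i\zeta}{\sqrt n\,\kappa\rho_i}\Big)^{d-1}\Big].$$
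Put $Z=\sqrt n\,(\theta\langle\rho^{-1}\rangle-\langle\rho\rangle)$. The expression inside the expectation equals
$$\exp\big(\mathrm i\zeta Z/\kappa+q\zeta^2/2+O(|\zeta|^3/\sqrt n)\big),$$
and its modulus is at most $e^{q\zeta^2/2}$. By dominated convergence, the density is $w(Z)+o(1)$ uniformly on $\mathcal G$, where
$$w(z)=\sqrt{1+2/\Delta^2}\;e^{-z^2/(2\Delta^2)}.$$

*Step 4: averaging.* We have $Z=N^{-1/2}\sum_iY_i$ with $Y_i=\sqrt d\,(\theta/\rho_i-\rho_i)$. Under $\mathbf P$, the $Y_i$ have mean zero, variance $2+1/(d-2)$ and bounded fourth moments. Hence $Z$ converges in law to $\mathcal N(0,2)$. This follows from Lyapunov's theorem if $N\to\infty$, and from the delta method if $N$ is bounded. The mean of $w$ under this limit law is exactly one.

Write $F=F(t+2\eta)$ and pass to a subsequence on which $NF$ has a limit in $[0,\infty]$. If that limit is $0$ or $\infty$, the proposition follows from (13) and the boundedness of $w$.

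Otherwise $N\to\infty$, and we condition on $\min_i\rho_i\ge t+2\eta$. The $Y_i$ remain independent, with bounded fourth moments and variance $2+o(1)$. By Hölder's inequality, their mean is $O(F^{3/4})=o(N^{-1/2})$. So $Z$ has the same limit law, and (13) finishes the proof. □

### A.5 Proof of Proposition 2

Now $\eta=d^{-5/2}$ and $N\ge n/\log n$. Fix $r_0\in(1/\kappa,1)$ and put $g=g_{r_0}$. With $\varepsilon=r_0$, every $\rho$ satisfies $q\le(\kappa r_0)^{-2}<1$. Lemma 3 and the Cauchy–Schwarz inequality give

$$\mathcal P(B)\le C\int_B\mathbb P_\lambda(L\succ0)^{1/2}\prod_ig(\rho_i)\,d\rho. \tag{14}$$

On $[-r_0,r_0]$ we have $h(|r|)\le g(r)\le h(r_0)\le e^{-cd}$. In particular, $\int_{\mathbb R}g\le3$ for large $d$. We discard $\mathcal G^c$ in four parts.

*Part 1: $\min_i\rho_i<-r_0$.* Gaussian concentration for $R$ gives $\int g(r)e^{ad|r|}dr\le3e^{ad+a^2d/2}$ for $a>0$. Taking $a=\kappa-1$, the set $\{\langle|\rho|\rangle>\kappa\}$ contributes at most $C3^Ne^{-n(\kappa-1)^2/2}$.

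Outside that set $u\le1$, so some $\lambda_i$ is smaller than $1-\kappa r_0<0$. A corresponding diagonal entry of $H$ is positive with probability at most $e^{-cn}$. This part therefore contributes at most $C3^Ne^{-cn}$, which tends to zero because $N=o(n)$.

*Part 2: $\rho\in[-r_0,\infty)^N\setminus\mathcal T$.* On $[-r_0,\infty)$, the function $g$ exceeds $h\,1_{(0,\infty)}$ by a nonnegative function supported in $[-1,1]$, of mass at most $2e^{-cd}$. The product measure thus has total mass at most $\exp(2Ne^{-cd})$.

After normalization, the means of the statistics defining $\mathcal T$ are within $o(\eta^2)$ of their targets. The variable $r$ is sub-Gaussian with a bounded constant, and the other six summands are bounded by $\eta^{-6}$. By Hoeffding's inequality, this part contributes at most
$$C\exp(2Ne^{-cd}-cN\eta^{16})\to0.$$

*Part 3: $\rho\in\mathcal T$ and $-r_0\le\min_i\rho_i\le t-\eta$.* Put $\bar\rho_i=\max(\rho_i,\eta)$. For $\tau<\min_i\rho_i$,
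$$\frac1{\rho_i-\tau}\ge\frac1{\bar\rho_i-\tau}\ge\frac1{\bar\rho_i}+\frac\tau{\bar\rho_i^2}+\frac{\tau_+^2}{\bar\rho_i^3}.$$
Inserting this in (9) bounds $\psi$ above by a function that is increasing on $(-\infty,t]$. Its value at $t-\eta$ is $\Psi(t-\eta)+O(\eta^2)$. By (11), $\operatorname{edge}(\Lambda)\le-c\eta$.

For $d\ge2$, the matrices $\Lambda_\perp$ and $\Lambda$ have the same smallest eigenvalue. Let $s$ lie below it, and let $s'=s-n^{-1/2}$. Interlacing gives
$$\operatorname{tr}[(\Lambda_\perp-sI)^{-1}]\ge\operatorname{tr}[(\Lambda_\perp-s'I)^{-1}]\ge\operatorname{tr}[(\Lambda-s'I)^{-1}]-\sqrt n.$$
Hence $\operatorname{edge}(\Lambda_\perp)\le\operatorname{edge}(\Lambda)+2/\sqrt n\le-c\eta$.

Since $L\succ0$ implies $\Lambda_\perp\succ W_\perp$, Lemma 4(b) applies. By (14), this part contributes at most
$$C\sqrt n\,\exp(2Ne^{-cd}-cn\eta^4)\to0.$$

*Part 4: $\rho\in\mathcal T$ and $t-\eta<\min_i\rho_i<t+2\eta$.* For large $d$ we have $t-\eta\ge\eta$. Lemma 3 with $\varepsilon=\eta$ shows that the density of $\mathcal P$ with respect to $\mathbf P$ is bounded here. The contribution is at most
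$$C\big[(1-F(t-\eta))^N-(1-F(t+2\eta))^N\big],$$
which tends to zero by (12). □

### A.6 Proof of Proposition 3

In this proof, constants may also depend on $d$. Except with probability $e^{-cn}$, we have $\|W\|\le3$ and $\|b\|\le2\Delta\sqrt n$. Then $\Lambda\mathbf x=W\mathbf x+b$ implies $\langle\lambda^2\rangle\le K=(3+2\Delta)^2$.

The probability laws with second moment at most $K$ form a weakly compact set, on which the mean is continuous. It suffices to show that each law $\nu$ in this set has a relative neighborhood $U$ with the following property: the $\lambda$ whose empirical law lies in $U$ contribute at most $e^{-cN}$ to (2) for large $N$.

We use Pastur's theorem [17]. If the spectral laws of deterministic symmetric matrices $D$ converge to $\nu$, then the expected spectral laws of $D-W$ converge to a law $\nu_{\rm sc}$. Writing $m_\nu(z)=\int(y-z)^{-1}d\nu(y)$, the corresponding transform $m$ of $\nu_{\rm sc}$ satisfies
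$$m(z)=m_\nu(z+m(z))\qquad\text{for }\operatorname{Im}z>0.$$

*Case 1: $\nu_{\rm sc}$ charges $(-\infty,0)$.* Choose a bounded, nonnegative, 1-Lipschitz function $\phi$ that vanishes on $[0,\infty)$ and has $\int\phi\,d\nu_{\rm sc}>0$. By Pastur's theorem and interlacing, $\mathbb E_\lambda\frac1n\operatorname{tr}[\phi(L_\perp)]\ge c$ uniformly on a small $U$, for large $N$.

This normalized trace is $\sqrt2/n$-Lipschitz in the underlying standard Gaussians, and it vanishes when $L\succ0$. Hence $\mathbb P_\lambda(L\succ0)\le e^{-cn^2}$. By Lemma 3 with $v=0$ and $\varepsilon=2$, the integral of $p(\lambda)(\mathbb E_\lambda\det H^2)^{1/2}$ over $\{\langle\lambda^2\rangle\le K\}$ is $e^{O(N)}$. The Cauchy–Schwarz inequality settles this case.

*Case 2: $\nu_{\rm sc}$ is carried by $[0,\infty)$.* We first note a standard consequence of Pastur's equation (cf. [18]). There is a real $s$ such that

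$$\nu((-\infty,s])=0,\qquad\int\frac{d\nu(y)}{y-s}=s,\qquad\int\frac{d\nu(y)}{(y-s)^2}\le1. \tag{15}$$

Indeed, $z+m(z)$ is analytic near the negative axis, has derivative larger than one there, and maps it onto $(-\infty,s)$ with $s=m(0^-)$. So $m_\nu$ continues analytically across $(-\infty,s)$, with real values and with derivative $m'/(1+m')<1$. It follows that $\nu$ has no mass there. Letting $z\uparrow0$ gives (15).

Put $u=\int y\,d\nu/(1+\kappa^2)$ and $v=\min(u,s)$. Let $\tilde\nu$ be the law of $(y-v)/\kappa$ under $\nu$, and let $\bar r$ be its mean. This law is carried by $(0,\infty)$, and
$$\kappa v-\bar r=(1+\kappa^2)(v-u)/\kappa.$$

Fix $\varepsilon>0$. By (15), the quantity $q$ of Lemma 3 is at most $(1+\theta)/2<1$ on a small $U$. Apply (6) and the upper bound in Sanov's theorem to the finite measure $g_\varepsilon(r)\,dr$. Shrink $U$, using the lower semicontinuity of the relative entropy $\operatorname{KL}$. Then let $\varepsilon\downarrow0$, using monotone convergence. The exponential rate of the contribution per block can thus be brought below any number larger than
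$$J=-\operatorname{KL}(\tilde\nu\,\|\,h)+\frac{d\,(\kappa v-\bar r)^2}{2(1+\kappa^2)}.$$
It remains to show that $J<0$.

Suppose that $u\le s$. Then $v=u$ and $J=-\operatorname{KL}(\tilde\nu\,\|\,h)$, which is negative unless $\tilde\nu$ has density $h$. In that event the support of $\nu$ reaches down to $u$, so $s=u$. Then (15) gives $\mathbb ER^{-1}=\kappa s=\bar r=\mathbb ER$. This is impossible, because $\mathbb ER^{-1}>\mathbb ER$.

Suppose instead that $s<u$. Then $v=s$ and $\kappa v=\int r^{-1}d\tilde\nu<\bar r$. With $a^2=\int r^2d\tilde\nu$, Jensen's inequality gives
$$0<\bar r-\kappa v\le a-1/a,$$
so $a>1$. Comparison with the probability density $h(r/a)/a$ yields
$$\operatorname{KL}(\tilde\nu\,\|\,h)\ge\int\log\frac{h(r/a)}{a\,h(r)}\,d\tilde\nu=d\Big(\frac{a^2-1}2-\log a\Big)\ge\frac d4\Big(a-\frac1a\Big)^2.$$
For the last inequality, both sides vanish at $a=1$, and the derivative of their difference is $\frac d2(a-a^{-1})(1-a^{-2})\ge0$. Since $1+\kappa^2>2$, we conclude that $J<0$. □

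### A.7 Proof of Lemma 5

Put $K=3+4\Delta$ and $\alpha=1/(2K+4)$. For large $n$, standard Gaussian and binomial tail bounds show that the following hold with probability at least $1-e^{-cn}$:

- $\|W\|\le3$ and $\|b\|\le2\Delta\sqrt n$.
- $|W_{kk}|\le\alpha/1000$ for all $k$.
- Each column of $W$ has at most $n/6$ entries of modulus below $1/(10\sqrt n)$.

Consider a certificate for either problem. The optimal value is at least $-Kn$ and equals $-n\langle\lambda\rangle-b^TL^\dagger b$. Hence $\langle\lambda\rangle\le K$. The diagonal of $L\succeq0$ shows that every $\lambda_i\ge-1$. So at least half of the diagonal entries of $\Lambda$ are at most $2K+1$.

Fix a coordinate $k$. Let $w$ be column $k$ of $W$ with all entries set to zero except at those coordinates, and with $w_k=0$. For large $n$ we have $\|w\|^2\ge1/600$. Then
$$0\le(e_k+\alpha w)^TL(e_k+\alpha w)\le\Lambda_{kk}-W_{kk}-\alpha\|w\|^2,$$
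and so $\Lambda_{kk}>0$.

All multipliers are therefore positive. A certificate for QPE is then a certificate for QPI. Conversely, complementarity makes every constraint active in a certificate for QPI, so it is a certificate for QPE. □
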